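\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{$p$-Norm Flow Diffusion from a Single Seed:\\ Beyond the Cheeger Bound at Volume $k^{1+\eps}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local graph clustering looks for a set of low conductance near given seed nodes. Suppose the seed is one typical node of a cluster with volume $k$ and conductance $\phi$. The best known guarantee that is free of logarithmic factors is conductance $O(\sqrt{\phi/\eps})$ at volume $O(k^{1+\eps})$. The $p$-norm flow diffusion of Fountoulakis, Wang and Yang has a better dependence on $\phi$, but its guarantee is vacuous unless the seeds already cover a large part of the cluster.

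We remove this requirement. For every $p\ge2$ and every cluster, the diffusion from a single typical seed with mass $2k^{a(p)+\eps}$ has in its support a set of conductance $O((\phi/\eps)^{1-1/p})$, and maximum flow finds such a set. Here $a(p)\le1+(1-2/p)^2$ is an explicit constant. For example, $p=4$ gives conductance $O((\phi/\eps)^{3/4})$ at volume $O(k^{9/8+\eps})$. Taking $p$ close to $2$ gives conductance $O((\phi/\eps)^{1/2+\sqrt{\eps/8}})$ at volume $O(k^{1+\eps})$, which beats the square root for every fixed $\eps$. A deterministic strongly local algorithm attains these bounds. They follow from a theorem on arbitrary families of seed sets, and we prove that the exponent $a(p)$ in that theorem is optimal for every $p$.
\end{abstract}

\section{Introduction}

Large networks often contain small, well separated communities, and one would like to find them without reading the whole network. In local graph clustering we are given seed nodes from an unknown cluster $C$ of volume at most $k$ and conductance at most $\phi$. We must return a set of low conductance whose volume is not much larger than $k$. An algorithm is \emph{strongly local} if its running time does not depend on the size of the graph.

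The two standard approaches have opposite strengths. Random walks can start from one node, but they return conductance about $\sqrt\phi$, as in Cheeger's inequality. Flow methods avoid the square root, but they need a seed set that covers much of $C$. Fountoulakis, Wang and Yang~\cite{FWY} introduced $p$-norm flow diffusion, a family of convex programs lying between the two. Let $1/p+1/q=1$, and suppose that the intersection of the seed set with $C$ has an $\alpha$ fraction of the volume of $C$ and a $\beta$ fraction of the volume of the seed set. Their main theorem finds a sweep cut of conductance
\begin{equation}\label{eq:old}
O\left(\frac{\phi^{1/q}}{\alpha\beta}\right).
\end{equation}
This says nothing when $\alpha\le\phi^{1/q}$. Most experiments in~\cite{FWY} start from a single node, where $\alpha$ can be as small as $1/k$.

In this paper we show that the exponent $1/q$ is attained from a single node, with no assumption on the internal structure of $C$. The price is paid in the amount of source mass, and it is small: as $p$ moves away from $2$, the exponent of $\phi$ improves to first order, while the exponent of $k$ grows only to second order.

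\subsection{Our Main Contributions}

For $p\ge2$ put $\gamma=1-2/p$, so that $1/q=(1+\gamma)/2$, and define
\begin{equation}\label{eq:ap}
a(p)=1+\max_{s\ge0}\frac{\sinh^2(\gamma s)}{\cosh^2 s}\ \le\ 1+\gamma^2 .
\end{equation}
The inequality holds because $\sinh(\gamma s)\le\gamma\sinh s$ for $s\geq 0$.

Our main result, Theorem~\ref{thm:main}, concerns $N$ diffusions that are run separately and whose seeds together cover an $\alpha$ fraction of $C$. If the source density is $2N^{a(p)+\eps}/\alpha$, then the support of one of them contains a set of conductance $O((\phi/(\alpha\eps))^{1/q})$. The implied constant is absolute. There are three consequences.
\begin{enumerate}
\item With the seed set and the source mass used in~\cite{FWY}, the bound~\eqref{eq:old} improves to $O((\phi/\alpha)^{1/q})$.
\item For more than half of the nodes of $C$, by volume, the diffusion from that node alone gives conductance $O((\phi/\eps)^{1/q})$ at volume $2k^{a(p)+\eps}$.
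\item At volume $O(k^{1+\eps})$ we obtain conductance $O((\phi/\eps)^{1/2+\sqrt{\eps/8}})$ from a single node. The previous bound at this volume is $O(\sqrt{\phi/\eps})$~\cite{OT,KL,AGPT}.
\end{enumerate}
Table~\ref{tab:results} lists some cases.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & seeds & conductance & volume\\
\midrule
PageRank~\cite{ACL} & one node & $\sqrt{\phi\log k}$ & $k$\\
Evolving sets~\cite{OT,AGPT} & one node & $\sqrt{\phi/\eps}$ & $k^{1+\eps}$\\
$p$-norm diffusion~\cite{FWY} & overlap $\alpha,\beta$ & $\phi^{1/q}/(\alpha\beta)$ & $k/\beta$\\
\midrule
This paper, $p$ near $2$ & one node & $(\phi/\eps)^{1/2+\sqrt{\eps/8}}$ & $k^{1+\eps}$\\
This paper, $p=4$ & one node & $(\phi/\eps)^{3/4}$ & $k^{9/8+\eps}$\\
This paper, any $p\ge2$ & one node & $(\phi/\eps)^{1/q}$ & $k^{a(p)+\eps}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for an arbitrary target cluster, up to constant factors.}
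\label{tab:results}
\end{table}

Our second result, Theorem~\ref{thm:lower}, shows that $a(p)$ is the exact threshold in Theorem~\ref{thm:main}. With any smaller exponent, all subsets of all $N$ supports can have conductance bounded below by a constant while $\phi$ tends to zero.

Finally, we give a deterministic algorithm with the same guarantees. From one seed it takes time $O(p\,k^{a(p)+\eps}\phi^{1-p})+k^{a(p)+\eps+o(1)}$.

Three limitations should be stated. We round the diffusion by maximum flow, and we do not claim the new bounds for the sweep cut. Our running time depends on $1/\phi$ more heavily than that of evolving sets. Our lower bound uses large seed sets, so it does not show that $a(p)$ is optimal for single nodes.

\subsection{Previous Work}

Local clustering by random walks began with Spielman and Teng~\cite{ST} and was sharpened using PageRank~\cite{ACL}. Oveis Gharan and Trevisan~\cite{OT}, and independently Kwok and Lau~\cite{KL}, removed the logarithmic factor from the conductance by allowing volume $O(k^{1+\eps})$; see also~\cite{AGPT}. These are the results closest to ours. To our knowledge, $O(\sqrt{\phi/\eps})$ was the best bound at this volume that is independent of $k$ and of the size of the graph, even for global polynomial time algorithms. Semidefinite programming gives a bound linear in $\phi$ at essentially the optimal volume, but it loses a factor that grows with the graph~\cite{Bansal}. The recent acceleration of PageRank clustering in~\cite{CWY} keeps the square root.

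Flow-based cut improvement~\cite{AL,OZ} returns conductance $O(\phi/\alpha)$, and remains preferable when a seed set with large overlap is available. From a single node, the square root has been beaten for clusters that are well connected internally~\cite{ZLM,OZ,CRD}. Liu and Gleich~\cite{LG} obtain a better exponent for a related nonlinear objective, under assumptions on how its solution leaks from the target and mixes inside it. Later work on flow diffusion includes faster solvers~\cite{CPW}, hypergraph versions with overlap assumptions~\cite{FLY,CDR}, and recovery guarantees that use side information~\cite{YF,SGP}.

Our proof borrows several tools. The test functions are a version, for many solutions at once, of those in Moser's logarithmic estimate~\cite{Moser} and Picone's identity~\cite{AH}. The constant $a(p)$ and the elementary inequality behind Lemma~\ref{lem:cov} come from the work of Liskevich and Semenov on Markov generators~\cite{LS}. Extending functions linearly along edges is a standard device. The combination of H\"older's inequality with level sets follows the proof of Cheeger's inequality for the $p$-Laplacian~\cite{Amg,BH}. The new step is to normalize the diffusions from different seeds against one another. It replaces the averaging over seeds in random walk analyses, which relies on linearity.

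\section{Preliminaries and Notations}

Let $G=(V,E)$ be a finite, connected, unweighted graph. For $A\subseteq V$, write $\vol(A)=\sum_{u\in A}\deg(u)$, and let $\partial A$ be the set of edges with exactly one endpoint in $A$. For nonempty $A$ we put $\phi(A)=|\partial A|/\vol(A)$. This is the usual conductance when $\vol(A)\le\vol(V)/2$, the case of interest in local clustering. From now on $\lambda\in(0,1]$ denotes an upper bound on the conductance of the target.

Fix $p\in[2,\infty)$ and $q=p/(p-1)$. Let $r=q-1=1/(p-1)\in(0,1]$, so that $rp=q$. Define
\[
\sigma(t)=|t|^r\sign(t),\qquad Lx(u)=\sum_{v\sim u}\sigma\big(x(u)-x(v)\big).
\]
The function $\sigma$ is odd, multiplicative and strictly increasing. It satisfies $|\sigma(s)-\sigma(t)|\le2|s-t|^r$, and the factor $2$ can be dropped when $st\ge0$. In a sum $\sum_{u\in A}Lx(u)$ the edges inside $A$ cancel.

We use the following standard fact. If $H_1,\dots,H_N:V\to\mathbb R_{\ge0}$ are not all zero, then some nonempty level set $A=\{u:H_i(u)>t\}$ with $t>0$ satisfies
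\begin{equation}\label{eq:coarea}
\phi(A)\le\frac{\sum_i\sum_{\{u,v\}\in E}|H_i(u)-H_i(v)|}{\sum_i\sum_u\deg(u)H_i(u)} .
\end{equation}
Indeed, the numerator equals $\sum_i\int_0^\infty|\partial\{H_i>t\}|\,dt$ and the denominator equals $\sum_i\int_0^\infty\vol(\{H_i>t\})\,dt$.

\section{Diffusion as Optimization}

A \emph{source} is a function $\Delta:V\to\mathbb R_{\ge0}$ whose total mass $|\Delta|=\sum_u\Delta(u)$ is less than $\vol(V)$. The $p$-norm flow diffusion of~\cite{FWY} is the flow of least $p$-norm that spreads this mass until each node $u$ holds at most $\deg(u)$.

\paragraph{The Dual Problem.}
By \cite[Proposition~1]{FWY}, the optimal dual solution is, up to scaling, the minimizer $x^*$ of
\begin{equation}\label{eq:dual}
\min_{x\ge0}\ \frac1q\sum_{\{u,v\}\in E}|x(u)-x(v)|^q-\sum_{u\in V}x(u)\big(\Delta(u)-\deg(u)\big).
\end{equation}
A minimizer exists because $G$ is connected and $|\Delta|<\vol(V)$. The optimality conditions are
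\begin{equation}\label{eq:kkt}
Lx^*(u)\ge\Delta(u)-\deg(u)\quad\text{for all }u,\qquad\text{with equality if }x^*(u)>0 .
\end{equation}
The first part of the next lemma is from~\cite{FWY}. The second is the usual comparison principle, and it also shows that $x^*$ is unique.

\begin{lemma}\label{lem:basic}
We have $\vol(\supp x^*)\le|\Delta|$. If $\bar x\ge0$ and $L\bar x\ge\Delta-\deg$ at every node, then $x^*\le\bar x$.
\end{lemma}

\begin{proof}
Sum~\eqref{eq:kkt} over $\supp x^*$. Each boundary edge contributes a positive term on the left, which gives the first claim.

Suppose $A=\{u:x^*(u)>\bar x(u)\}$ is nonempty. Since $A\subseteq\supp x^*\ne V$, it has a boundary edge. Each boundary edge $\{u,v\}$ with $u\in A$ satisfies $x^*(u)-x^*(v)>\bar x(u)-\bar x(v)$. Hence $\sum_A Lx^*>\sum_A L\bar x$. This is impossible, because $Lx^*=\Delta-\deg\le L\bar x$ on $A$.
\end{proof}

\paragraph{Supersolutions.}
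The clustering analysis needs only a weak form of~\eqref{eq:kkt}. We call $z:V\to[1,\infty)$ a \emph{$\lambda$-supersolution} for $\Delta$ if
\begin{equation}\label{eq:super}
Lz(u)\ge4\lambda\big(\Delta(u)-\deg(u)\,z(u)^r\big)\qquad\text{for all }u\in V.
\end{equation}
Its \emph{active set} is $\{u:z(u)>1\}$. For every $\lambda$, the function $z=1+(4\lambda)^{1/r}x^*$ is a $\lambda$-supersolution with active set $\supp x^*$. Section~\ref{sec:algorithm} computes another one without solving~\eqref{eq:dual}.

\section{Local Graph Clustering}

\subsection{Diffusion Setup}

We consider sources $\Delta_1,\dots,\Delta_N$, with repetitions allowed, and diffuse each one separately. Let $U_i$ be the support of the solution of~\eqref{eq:dual} for $\Delta_i$. More generally, $U_i$ may be the active set of any $\lambda$-supersolution for $\Delta_i$. In the single-seed application the family appears only in the analysis, and the algorithm runs one diffusion.

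To turn an active set $U$ into a cluster we use the procedure in Figure~\ref{fig:round}, known as MQI~\cite{LR}. Every sweep cut is a subset of $U$, so the result is at least as good as the best sweep cut.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
\begin{enumerate}
\item For a given $t$, minimize $|\partial A|-t\vol(A)$ over $A\subseteq U$ by a minimum cut computation in which $V\setminus U$ is contracted to the sink.
\item By binary search on $t$, output a nonempty $A\subseteq U$ with the least value of $\phi(A)$.
\end{enumerate}}}
\caption{The Flow Rounding Procedure.}
\label{fig:round}
\end{figure}

Distinct values of $\phi(A)$ differ by at least $\vol(U)^{-2}$. So $O(\log\vol(U))$ maximum flow computations suffice, each with $O(\vol(U))$ edges and polynomially bounded integer capacities. Such a problem with $m$ edges can be solved deterministically in time $m^{1+o(1)}$~\cite{maxflow}. The rounding therefore takes time $\vol(U)^{1+o(1)}$.

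\subsection{Local Clustering Guarantee}

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $\alpha,\eps\in(0,1]$, and let $C\subseteq V$ have $\phi(C)\le\lambda$. Suppose there is a set $S\subseteq C$ such that
\begin{enumerate}
\item $\vol(S)\ge\alpha\vol(C)$,
\item $\sum_{i=1}^N\Delta_i(u)\ge\frac2\alpha N^{a(p)+\eps}\deg(u)$ for every $u\in S$.
\end{enumerate}
Then for some $i$ there is a nonempty set $A\subseteq U_i\cap C$ with
\begin{equation}\label{eq:main}
\phi(A)\le77\left(\frac{\lambda}{\alpha\eps}\right)^{1/q}.
\end{equation}
In particular, flow rounding of $U_i$ returns a set satisfying~\eqref{eq:main}.
\end{theorem}

In the setting of~\cite{FWY} there is one source, of density $2/\alpha$ on the seed set. Take $N=1$ and $\eps=1$, and let $S$ be the part of the seed set inside $C$. We get conductance $77(\phi(C)/\alpha)^{1/q}$, whatever the value of $\beta$. The main consequence, however, is for single nodes.

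\begin{corollary}[Single seed]\label{cor:single}
Let $\phi(C)\le\lambda$, $\vol(C)\le k$, $\eps\in(0,1]$ and $2k^{a(p)+\eps}\le M<\vol(V)$. For $v\in C$, let $U_v$ be the support of the diffusion, or the active set of a $\lambda$-supersolution, for the source that puts mass $M$ on $v$. For every $\alpha\in(0,1]$, flow rounding of $U_v$ returns a set satisfying~\eqref{eq:main} for all $v\in C$ outside a set of volume less than $\alpha\vol(C)$.
\end{corollary}

\begin{proof}
Let $S$ be the set of seeds that fail, and suppose $\alpha'=\vol(S)/\vol(C)\ge\alpha$. For each $v\in S$ take $\deg(v)$ copies of its source and of $U_v$. This gives $N=\alpha'\vol(C)$ sources, whose sum at $v\in S$ is $M\deg(v)$. Since $a(p)+\eps\ge1$, we have $2N^{a(p)+\eps}/\alpha'\le2k^{a(p)+\eps}\le M$. Theorem~\ref{thm:main}, applied with $\alpha'$, shows that some seed in $S$ succeeds. This is a contradiction.
\end{proof}

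For $p=4$, write $y=\sinh(s/2)$ in~\eqref{eq:ap}. The ratio becomes $y^2/(1+2y^2)^2$, whose maximum is $1/8$, so $a(4)=9/8$. For $p=2$ and $\eps=1/\log_2k$, the corollary gives conductance $O(\sqrt{\lambda\log k})$ with mass $4k$. Thus $2$-norm diffusion from one node has the same conductance guarantee as PageRank.

We now prove Theorem~\ref{thm:main}. The plan is to divide each node of $C$ among the $N$ diffusions, in proportion to a power of their heights, and to show that the shares change little along edges. The first lemma determines which powers can be used.

\begin{lemma}[Covariance]\label{lem:cov}
Every real random variable $g$ with finitely many values satisfies
\[
\Cov\big(g,\sigma(g)\big)\le a(p)\,\E|g|^q .
\]
Equality holds for some $g$ with exactly two values.
\end{lemma}

\begin{proof}
For $t>0$, substitute $t^{q/2}=e^{2s}$. Then $t^{1/2}=e^{(1+\gamma)s}$ and $t^{r/2}=e^{(1-\gamma)s}$, so
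\begin{equation}\label{eq:ratio}
\frac{(1+t)(1+t^r)}{(1+t^{q/2})^2}=1+\frac{(t^{1/2}-t^{r/2})^2}{(1+t^{q/2})^2}=1+\frac{\sinh^2(\gamma s)}{\cosh^2s}\le a(p).
\end{equation}
Let $\psi(x)=|x|^{q/2}\sign(x)$. We claim that for all real $x,y$,
\[
(x-y)\big(\sigma(x)-\sigma(y)\big)\le a(p)\big(\psi(x)-\psi(y)\big)^2 .
\]
If $xy<0$, this is~\eqref{eq:ratio} after scaling. If $x,y\ge0$, it holds even with constant $1$, because $xy^r+yx^r\ge2(xy)^{q/2}$. The case $x,y\le0$ is symmetric. Applying the claim to two independent copies of $g$ gives $\Cov(g,\sigma(g))\le a(p)\Var\psi(g)\le a(p)\E|g|^q$.

For equality, take $t$ maximizing~\eqref{eq:ratio}, and let $g\in\{1,-t\}$ have the distribution for which $\E\psi(g)=0$.
\end{proof}

Let $z_i$ be a $\lambda$-supersolution for $\Delta_i$ with active set $U_i$. Put
\[
\nu=\vol(C),\qquad b=a(p)+\eps\in(1,3],\qquad\theta=1/b,
\]
and define
\[
Y=\sum_{i=1}^Nz_i^{r\theta},\qquad \pi_i=\frac{z_i^{r\theta}}{Y},\qquad \eta_i=\frac{\pi_i}{z_i^r},\qquad \chi=1-\frac NY .
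\]
The $\pi_i$ are the shares, and the $\eta_i$ will be the test functions. Since $z_i\ge1$, we have $0\le\chi<1$.

Identify each edge $\{u,v\}$ with $[0,1]$, in either orientation, and extend $z_i$ to it by $z_i(t)=(1-t)z_i(u)+tz_i(v)$. The formulas above then define $Y,\pi_i,\eta_i,\chi$ along the edge. A prime denotes the derivative in $t$. Let $g_i=z_i'/z_i$. At each point of an edge, let $g$ be the random variable that equals $g_i$ with probability $\pi_i$. Then
\begin{equation}\label{eq:Yprime}
Y'/Y=r\theta\,\E g .
\end{equation}
Let $E(C)$ be the set of edges with both endpoints in $C$, and define
\[
\mathcal E=\sum_{e\in E(C)}\int_e\E|g|^q\,dt .
\]

\begin{lemma}[Energy]\label{lem:energy}
We have
\[
4\lambda\sum_{u\in C}\sum_{i}\eta_i(u)\Delta_i(u)+r\theta\eps\,\mathcal E\le5\lambda\nu .
\]
\end{lemma}

\begin{proof}
Multiply~\eqref{eq:super} for $z_i$ by $\eta_i(u)$, and sum over $i$ and $u\in C$. Since $\sum_i\eta_iz_i^r=1$,
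\begin{equation}\label{eq:tested}
4\lambda\sum_{u\in C}\sum_i\eta_i(u)\Delta_i(u)-4\lambda\nu\le\sum_{u\in C}\sum_i\eta_i(u)Lz_i(u).
\end{equation}
We bound the right side edge by edge. An edge $\{u,v\}\in\partial C$ with $u\in C$ contributes
\[
\sum_i\eta_i(u)\,\sigma\big(z_i(u)-z_i(v)\big)\le\sum_i\eta_i(u)z_i(u)^r=1 .
\]
There are at most $\lambda\nu$ such edges.

Along an edge $e=\{u,v\}\in E(C)$ each $z_i'$ is constant, so the edge contributes
\[
\sum_i\sigma\big(z_i(v)-z_i(u)\big)\big(\eta_i(v)-\eta_i(u)\big)=\int_e\sum_i\sigma(z_i')\,\eta_i'\,dt .
\]
We have $\sigma(z_i')\eta_i=\pi_i\sigma(g_i)$. By~\eqref{eq:Yprime} we also have $\eta_i'/\eta_i=r\theta(g_i-\E g)-rg_i$. Lemma~\ref{lem:cov} now gives
\[
\sum_i\sigma(z_i')\,\eta_i'=r\theta\Cov\big(g,\sigma(g)\big)-r\,\E|g|^q\le r\theta\big(a(p)-b\big)\E|g|^q=-r\theta\eps\,\E|g|^q .
\]
So the right side of~\eqref{eq:tested} is at most $\lambda\nu-r\theta\eps\,\mathcal E$.
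\end{proof}

Both terms on the left in Lemma~\ref{lem:energy} are nonnegative, so each is at most $5\lambda\nu$. The bound on the first term forces $\chi$ to be large on much of $S$. Define
\[
W=\sum_{u\in C}\deg(u)\chi(u)^q .
\]

\begin{lemma}[Mass]\label{lem:mass}
$W\ge7^{-q}\alpha\nu$.
\end{lemma}

\begin{proof}
From $z_i^{r\theta}\le Y$ we get $z_i^{r(1-\theta)}\le Y^{b-1}$, that is, $\eta_i\ge Y^{-b}$. Lemma~\ref{lem:energy} and the two hypotheses of the theorem give
\[
\sum_{u\in S}\deg(u)\left(\frac{N}{Y(u)}\right)^b\le\frac\alpha2\cdot\frac54\,\nu\le\frac58\vol(S).
\]
Pick $u\in S$ with probability proportional to its degree. Since $b\le3$, the mean of $(1-\chi(u))^3$ is at most $5/8<(6/7)^3$. By Jensen's inequality the mean of $\chi(u)$ is at least $1/7$, and hence the mean of $\chi(u)^q$ is at least $7^{-q}$.
\end{proof}

The share $\pi_i$ is positive everywhere, so we must cut it off outside $U_i$. On the nodes of $C$ and along the edges of $E(C)$, let
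\[
P_i=\frac{z_i^{r\theta}-1}{Y},\qquad H_i=\chi^rP_i .
\]
Set $H_i=0$ on the nodes outside $C$. As a function on $V$, each $H_i$ is nonnegative and is supported on $U_i\cap C$. On $C$ we have $\sum_iP_i=\chi$ and $\sum_iH_i=\chi^q$. Thus the denominator in~\eqref{eq:coarea} is $W$. The next lemma bounds the numerator.

\begin{lemma}[Variation]\label{lem:variation}
$\displaystyle\sum_i\sum_{\{u,v\}\in E}|H_i(u)-H_i(v)|\le11\,W^{1/p}(\lambda\nu/\eps)^{1/q}$.
\end{lemma}

\begin{proof}
An edge $\{u,v\}\in\partial C$ with $u\in C$ contributes $\chi(u)^q\le1$. Together these edges contribute at most $\min(W,\lambda\nu)\le W^{1/p}(\lambda\nu/\eps)^{1/q}$.

Now let $e=\{u,v\}\in E(C)$. If $\chi$ vanishes at an interior point of $e$, then every $z_i$ equals $1$ on all of $e$, and $e$ contributes nothing. Otherwise the $H_i$ are continuous on $e$ and smooth in its interior. By~\eqref{eq:Yprime},
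\[
P_i'=r\theta\,(\pi_ig_i-P_i\,\E g),\qquad\chi'=r\theta\,(1-\chi)\,\E g .
\]
Using $\sum_iP_i=\chi$ and $r\le1$, we obtain
\[
\sum_i|H_i'|\le\chi^r\Big(\sum_i|P_i'|+r|\chi'|\Big)\le r\theta\,\chi^r\big((1+\chi)+(1-\chi)\big)\E|g|=2r\theta\,\chi^r\,\E|g| .
\]

Each $z_i$ is monotone along $e$, so $Y(t)-N\le(Y(u)-N)+(Y(v)-N)$. The map $y\mapsto y/(N+y)$ is increasing and subadditive on $[0,\infty)$. Hence $\chi(t)\le\chi(u)+\chi(v)$, and so $\chi(t)^q\le2(\chi(u)^q+\chi(v)^q)$. It follows that $\sum_{e\in E(C)}\int_e\chi^q\,dt\le2W$.

We now apply H\"older's inequality, using $rp=q$ and $(\E|g|)^q\le\E|g|^q$, and then Lemma~\ref{lem:energy}. The edges of $E(C)$ contribute at most
\[
2r\theta\,(2W)^{1/p}\mathcal E^{1/q}\le2r\theta\,(2W)^{1/p}\left(\frac{5\lambda\nu}{r\theta\eps}\right)^{1/q}\le10\,W^{1/p}\left(\frac{\lambda\nu}{\eps}\right)^{1/q}.
\]
The last step uses $r\theta\le1$ and $2^{1/p}5^{1/q}\le5$.
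\end{proof}

By~\eqref{eq:coarea} and Lemmas~\ref{lem:variation} and~\ref{lem:mass}, some nonempty level set $A\subseteq U_i\cap C$ has
\[
\phi(A)\le11\left(\frac{\lambda\nu}{\eps W}\right)^{1/q}\le77\left(\frac{\lambda}{\alpha\eps}\right)^{1/q}.
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Optimality of the Exponent}

Below the exponent $a(p)$, Theorem~\ref{thm:main} fails for every bound that tends to zero with $\lambda$.

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and $0<b<a(p)$. There is a constant $c=c(p,b)>0$ such that for every $\lambda\in(0,1]$ there are a connected simple graph, a set $C$ with $\vol(C)\le\vol(V)/2$ and $\phi(C)\le\lambda$, and seed sets $S_1,\dots,S_N\subseteq C$ with the following properties.
\begin{enumerate}
\item $\vol(S_1\cup\dots\cup S_N)\ge\vol(C)/2$.
\item Let $\Delta_i$ equal $4N^b\deg$ on $S_i$ and zero elsewhere, and let $x_i^*$ solve~\eqref{eq:dual} for $\Delta_i$. For every $i$, every nonempty $A\subseteq\supp x_i^*$ has $\phi(A)\ge c$.
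\end{enumerate}
\end{theorem}

The cluster will be a long slab with open ends. Each seed set gets a coordinate of its own, whose increments along edges imitate the extremal distribution in Lemma~\ref{lem:cov}. We then confine each diffusion by an explicit function, using Lemma~\ref{lem:basic}.

\begin{proof}
\emph{The increments.}
Fix $b'$ with $b<b'<a(p)$. By Lemma~\ref{lem:cov} there is a two-valued $g$ with $\Cov(g,\sigma(g))>b'\E|g|^q$. The inequality is strict, so we may assume that the two probabilities are rational, with common denominator $n$. It is homogeneous, so we may also assume that the two values differ by $n$. Let $B=\E g$. Then $g-B$ is uniform on a list of nonzero integers $\xi_1\ge\dots\ge\xi_n$ with sum zero and $|\xi_j|\le n$. With $g_j=\xi_j+B$ we have
\begin{equation}\label{eq:strict}
\sum_{j=1}^n\sigma(g_j)(\xi_j-b'g_j)>0 .
\end{equation}
Let $s_j=\xi_1+\dots+\xi_j$. Then $s_j\ge0$ and $s_0=s_n=0$. Put $s_*=\max_js_j$.

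\emph{An infinite weighted graph.}
Let $h>0$ be a small number, fixed below, with $e^{-h}$ rational. Form a directed graph on $\mathbb N=\{0,1,\dots\}$ as follows. For each $l\in\mathbb N$ and $1\le j\le n$, add an arc of \emph{type} $j$ from $l+s_{j-1}$ to $l+s_j$, with weight $(1-e^{-h})e^{-hl}/n$. The total weight is $1$. For each $l$ these arcs form a closed walk, so every node $w$ has equal incoming and outgoing weight, say $\mu(w)>0$. For $w\ge s_*$, one arc of each type leaves $w$ and one enters it, and $\mu(w)$ is proportional to $e^{-hw}$.

Let $\Gamma$ have nodes $(w_1,\dots,w_N,\zeta)\in\mathbb N^N\times\mathbb Z$. For each $N$-tuple of arcs and each $\zeta$, add an undirected edge from the tuple of tails in layer $\zeta$ to the tuple of heads in layer $\zeta+1$. Its weight is the product of the weights of the arcs. The weighted degree of a node is $2\prod_i\mu(w_i)$, and every edge changes $(w_i,\zeta)$ by $\pm(\xi_j,1)$, where $j$ is the type of its $i$-th arc.

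Let $R=\sum_{j=1}^ne^{hs_j}$, and consider a node with $w_i\ge s_*$. The edges to the next layer whose $i$-th arc has type $j$ carry a fraction $e^{hs_{j-1}}/(2R)$ of its degree. The corresponding edges to the previous layer carry a fraction $e^{hs_j}/(2R)$.

\emph{Two identities.}
Let $\tau=hb'/r$, and for a constant $K>0$ put $X_i=K\exp(\tau(w_i+B\zeta))$. Count edges with their weights. At every node $u$ with $w_i(u)\ge s_*$ we have
\begin{equation}\label{eq:identities}
LX_i(u)=c_1\deg(u)X_i(u)^r,\qquad\sum_{v\sim u}\big(w_i(u)-w_i(v)\big)=c_2\deg(u),
\end{equation}
where
\begin{align*}
c_1&=\frac1{2R}\sum_j\Big(e^{hs_{j-1}}\sigma(1-e^{\tau g_j})+e^{hs_j}\sigma(1-e^{-\tau g_j})\Big)\\
&=\frac1{2R}\sum_je^{hs_{j-1}}\,\sigma(e^{\tau g_j}-1)\big(e^{h(\xi_j-b'g_j)}-1\big),\\
c_2&=\frac1{2R}\sum_j\xi_j\big(e^{hs_j}-e^{hs_{j-1}}\big).
\end{align*}
Every term of $c_2$ is positive. As $h\to0$, the ratio $2nc_1/(h\tau^r)$ tends to the sum in~\eqref{eq:strict}. Fix $h$ so small that $c_1>0$ and $e^{\tau|g_j|}\le2$ for all $j$. Set $c=c_2/n$. These constants depend only on $p$ and $b$.

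\emph{The cluster and the seeds.}
Fix an integer $Z>1/\lambda$ and set $K=\exp(-\tau(s_*+|B|Z))$. For integers $s_*\le D\le J$, let
\[
N=\left\lceil\frac1{\sum_{w\ge D}\mu(w)}\right\rceil,\qquad C=\{0,\dots,J\}^N\times\{1,\dots,Z\},\qquad S_i=\{u\in C:w_i(u)\ge D\}.
\]
By the choice of $K$, every $u\in C$ with $X_i(u)>1$ has $w_i(u)\ge s_*$. As $D\to\infty$ we have $N=\Theta(e^{hD})$, and on $S_i$,
\[
X_i^r\ge\exp\big(hb'(D-s_*-2|B|Z)\big)=\Omega(N^{b'}).
\]
Since $b'>b$, we can fix $D$, independently of $J$, so that
\begin{equation}\label{eq:source}
X_i>1\quad\text{and}\quad c_1X_i^r\ge4N^b\qquad\text{on }S_i .
\end{equation}
As $J\to\infty$, the volume of $C$ tends to $2Z$ and the weight of its internal edges tends to $Z-1$. Hence $\phi(C)\to1/Z$. The fraction of the volume of $C$ covered by the $S_i$ tends to $1-(1-\sum_{w\ge D}\mu(w))^N\ge1-1/e$. Fix $J$ so that $\phi(C)\le\lambda$ and this fraction is at least $1/2$.

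\emph{A finite simple graph.}
Finitely many edges meet $C$, and their weights are rational. Merge parallel edges and scale the weights to integers, all at most some $T$. Replace each node of $C$ by $T$ copies, and each edge of weight $t$ inside $C$ by a $t$-regular bipartite graph. Replace everything outside $C$ by a large clique. For an edge of weight $t$ leaving $C$, join each copy of its inner endpoint to $t$ clique nodes, using each clique node at most once.

The resulting graph $G$ is simple. It is connected, because every node of $C$ reaches the clique by increasing $\zeta$. We keep the names $C$ and $S_i$ for the sets of copies. The conductance of $C$ and the covered fraction are unchanged. Give each copy the coordinates of its original, and each used clique node the coordinates of the endpoint it replaces. Then~\eqref{eq:identities} still holds at all $u\in C$ with $w_i(u)\ge s_*$. We take the clique so large that $\vol(C)$ and all $|\Delta_i|$ are at most $\vol(V)/2$, and all its degrees exceed $\max_i\max_CX_i^r$.

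\emph{Confining the diffusion.}
Let $\bar x=\max(X_i,1)-1$ on $C$ and $\bar x=0$ on the clique. We check that $L\bar x\ge\Delta_i-\deg$ at each node $u$.
\begin{itemize}
\item Suppose $u\in C$ and $X_i(u)>1$. For each neighbor $v$,
\[
\sigma\big(\bar x(u)-\bar x(v)\big)\ge\sigma\big(X_i(u)-\max(X_i(v),1)\big)\ge\sigma\big(X_i(u)-X_i(v)\big)-1 .
\]
By~\eqref{eq:identities} and~\eqref{eq:source}, $L\bar x(u)\ge c_1\deg(u)X_i(u)^r-\deg(u)\ge\Delta_i(u)-\deg(u)$.
\item Suppose $u\in C$ and $X_i(u)\le1$. Then $\Delta_i(u)=0$ by~\eqref{eq:source}. Each neighbor has $X_i\le2$, hence $\bar x\le1$. So $L\bar x(u)\ge-\deg(u)$.
\item Suppose $u$ is in the clique. It has at most one neighbor in $C$, so $L\bar x(u)\ge-\max_CX_i^r\ge-\deg(u)$.
\end{itemize}
Lemma~\ref{lem:basic} gives $x_i^*\le\bar x$. Hence $\supp x_i^*\subseteq\{u\in C:w_i(u)\ge s_*\}$.

Let $A$ be a nonempty subset of this support, and sum the second identity of~\eqref{eq:identities} over $A$. The internal edges cancel, and each boundary edge contributes at most $n$. Thus $c_2\vol(A)\le n|\partial A|$, that is, $\phi(A)\ge c$.
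\end{proof}

\section{Strongly Local Algorithm}\label{sec:algorithm}

Theorem~\ref{thm:main} applies to any supersolution, so we need not solve~\eqref{eq:dual} accurately. Figure~\ref{fig:alg} gives a fixed-step variant of the push methods of~\cite{ACL,LG}. For heights $z$, define the mass at $u$ by
\[
m(u)=\Delta(u)-\frac{Lz(u)}{4\lambda}.
\]
Condition~\eqref{eq:super} says exactly that $m(u)\le\deg(u)z(u)^r$ for all $u$. We count arithmetic operations, powers and table lookups at unit cost.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
\begin{enumerate}
\item Start with $z(u)=1$ and $m(u)=\Delta(u)$ for all $u$, stored implicitly.
\item While some node $u$ has $m(u)>\deg(u)z(u)^r$, multiply $z(u)$ by $1+\lambda^{p-1}$, and update the masses of $u$ and its neighbors.
\item Return $z$.
\end{enumerate}}}
\caption{Computing a $\lambda$-supersolution.}
\label{fig:alg}
\end{figure}

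\begin{theorem}[Running time]\label{thm:alg}
The procedure in Figure~\ref{fig:alg} returns a $\lambda$-supersolution whose active set has volume at most $2|\Delta|$. Apart from reading the source, it takes time $O(p\,|\Delta|\,\lambda^{1-p})$.
\end{theorem}

\begin{proof}
Let $h=\lambda^{p-1}$, so that $h\le1$ and $h^r=\lambda$. Raising $u$ from height $z(u)$ increases each term of $Lz(u)$ by at most $2(hz(u))^r=2\lambda z(u)^r$. So $m(u)$ drops by at most $\frac12\deg(u)z(u)^r$, and it remains above $\frac12\deg(u)z(u)^r$, where $z(u)$ is still the old height. No other mass decreases. Thus all masses stay nonnegative, and their sum is always $|\Delta|$.

At any moment, let $n_u$ be the number of times $u$ has been raised. It follows that
\[
\sum_{u:\,n_u\ge1}\deg(u)(1+h)^{r(n_u-1)}\le2|\Delta| .
\]
This bounds the volume of the active set. For $n\ge1$ we have $(1+h)^{r(n-1)}\ge1+(n-1)rh/2\ge nrh/2$. Hence
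\[
\sum_un_u\deg(u)\le\frac{4|\Delta|}{rh}=4(p-1)|\Delta|\lambda^{1-p}.
\]
With a queue of violating nodes, raising $u$ costs $O(\deg(u))$. So the procedure stops within the stated time, and~\eqref{eq:super} holds when it does.
\end{proof}

Run this procedure with mass $M=2k^{a(p)+\eps}$ on one seed, and apply flow rounding to the active set. Corollary~\ref{cor:single} with $\alpha=1/2$ gives the first part of the next statement. For the second part, choose $p$ with $\gamma=\sqrt{\eps/2}$ and use $\eps/2$ in place of $\eps$. Then $a(p)+\eps/2\le1+\eps$, while $1/q=1/2+\sqrt{\eps/8}$ and $p-1=1+O(\sqrt\eps)$. As usual, we assume that the volume bound is at most $\vol(V)/2$.

\begin{corollary}[Local clustering from one node]\label{cor:alg}
Let $\eps\in(0,1]$, and let $C$ be any set with $\vol(C)\le k$ and $\phi(C)\le\lambda$. There are deterministic algorithms that take $k,\lambda,\eps$ and one seed $v$, and have the following guarantees for more than half of the nodes $v\in C$, by volume.
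\begin{enumerate}
\item For any given $p\ge2$, the output has volume at most $4k^{a(p)+\eps}$ and conductance $O((\lambda/\eps)^{1-1/p})$. The time is $O(p\,k^{a(p)+\eps}\lambda^{1-p})+k^{a(p)+\eps+o(1)}$.
\item The output has volume at most $4k^{1+\eps}$ and conductance $O((\lambda/\eps)^{1/2+\sqrt{\eps/8}})$. The time is $k^{1+\eps+o(1)}\lambda^{-1-O(\sqrt\eps)}$.
\end{enumerate}
\end{corollary}

Trying every seed, and every power of $1/2$ down to $1/\vol(V)$ as the value of $\lambda$, turns the second part into a polynomial time bicriteria approximation for small-set expansion. For every fixed $\eps$ it improves the exponent $1/2$ of~\cite{OT,KL}.

\section{Conclusion}

We have shown that $p$-norm flow diffusion attains the conductance exponent $1-1/p$ from a single seed, for an arbitrary cluster and with no logarithmic loss. The required mass is governed by the best constant $a(p)$ in a scalar covariance inequality, and for families of seed sets this constant is the exact threshold.

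Two questions remain open. The clusters in Theorem~\ref{thm:lower} have size exponential in $N$, and we do not know whether $a(p)$ is also the threshold when each seed set is one node. That theorem also concerns only this diffusion. We do not know whether some other efficient method reaches conductance $O_\eps(\phi^{1-\eps})$ at volume $k^{1+\eps}$, with no factor depending on $k$.

\end{document}
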